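# Convergence and Persistent Oscillation of Distributed Sampled Fictitious Play on a Single Time Scale

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed computationally efficient sampled fictitious play estimates utilities by averaging one sample per round with weights $\rho(t)$. It is known to learn Nash equilibria in potential games if the weights are square summable and $t\rho(t)/\log t\to\infty$. This paper asks how far the latter condition can be relaxed. Under a regularity condition that admits every positive multiple of $1/t$, the algorithm converges in almost every potential game. Yet rounding $1/t$ up to a power of two destroys convergence on an open set of potential games with many players, including a two-channel cognitive radio game. From a specified initial profile, failure has probability exponentially close to one under exact averaging, and positive probability on every $n$-player network with spectral gap at least $e^{-\sqrt n}$. For $\rho(t)=c(\log t)/t$ with $c$ positive, periodic and real analytic, the two results meet: generic convergence holds if and only if $c'\ge -c(1+c)$.**

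***Index Terms*—Potential Games, Distributed Learning, Fictitious Play, Step Sizes**

## I. Introduction

Fictitious play (FP) learns Nash equilibria in potential games [3], but it asks each player to observe all opponents and to evaluate an expensive expectation. Sampling [4] removes the expectation, and Swenson, Kar and Xavier showed that one sample per round suffices if the samples are averaged recursively [2]. In [1] they combined this rule with dynamic consensus, obtaining distributed computationally efficient sampled FP (D-CESFP).

These results separate two time scales. Empirical distributions move with step $1/t$, while utility estimates move with a much larger step $\rho(t)$. The condition is $t\rho(t)\to\infty$ in [2] and $t\rho(t)/\log t\to\infty$ in [1]. The estimation error then vanishes, and the robustness theory of FP [5], [6] applies. This argument does not cover even the plain average $\rho(t)=1/t$, whose estimates may lag by a constant.

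The main contribution of this paper is a counterexample that limits what can be proved without this separation, together with a convergence theorem that meets it. Both concern the quantity $t^2\omega(t)$, where $\omega(t)$ is the relative weight of the $t$-th sample in the estimate.

- If $t^2\omega(t)$ grows steadily, and the usual summability conditions hold, D-CESFP converges in almost every potential game (Theorem 1).
- Suppose $t\rho(t)$ is a periodic, piecewise Lipschitz function of $\log t$. If the limiting profile of $t^2\omega(t)$ decreases anywhere, however slightly, D-CESFP can fail on an open set of games with many players (Theorem 2).

For example, $1/t$ and $2/t$ both learn in almost every potential game, while the nonincreasing sequence $2^{-\lfloor\log_2t\rfloor}$ between them does not. The failure holds for every tie-breaking rule and survives small perturbations of the potential.

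The closest convergence result we know is that of Ghadimi, Ruszczyński and Wang [7], which builds on [8]. They use gradient averaging on a single time scale, and we borrow their idea of combining the objective and an estimated gap into a Lyapunov function. Their step is regularized, and their two step sizes have a constant ratio. Here the best response is discontinuous, and the variation of that ratio decides the outcome. Gradient averaging with an unregularized step is studied for convex problems in [9].

Designing an objective around a prescribed cycle is familiar from the heavy-ball method with constant parameters [10], [11]. In our example the steps vanish, and their schedule sustains the oscillation. The lower bounds of [12], [13] for potential games concern the time needed to approach equilibrium. We know of no earlier open set of potential games on which sampled FP fails with weights of order $1/t$.

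Sections II and III fix notation and review the algorithm. Section IV describes the weights. Sections V and VI prove the two theorems, using lemmas collected in Section VII. Section VIII gives examples, and Section IX concludes.

## II. Preliminaries

There are $n$ players. Player $i$ has a finite action set $Y_i$ and a utility $u_i$ on $Y=\prod_iY_i$. Actions are identified with unit vectors, and $A$ is the set of stacked joint actions. Its convex hull $\Delta^n$ is the set of joint mixed strategies. We write $NE$ for the set of Nash equilibria and $d$ for Euclidean distance.

The game has *potential* $\phi\in\mathbb R^Y$ if $u_i-\phi$ does not depend on the action of $i$, for each $i$. Replacing every $u_i$ by $\phi$ changes neither $NE$ nor the choices made by the algorithm below, so we take $u_i=\phi$. The terms "almost every" and "open" refer to $\phi\in\mathbb R^Y$. Let $\Phi$ be the multilinear extension of $\phi$. Then $\partial_{ik}\Phi(q)$ is the utility of action $k$ of player $i$ against $q_{-i}$.

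A point of $\Delta^n$ is a *restricted equilibrium* if each player is indifferent among the actions in her support. The joint action in round $t$ is $a(t)\in A$, and the empirical distribution is $q(t)=\frac1t\sum_{s\le t}a(s)$, with $q(0)=0$. The letter $C$ denotes a constant that may change from line to line.

## III. Distributed Computationally Efficient Sampled FP

Players communicate over a connected graph, using a matrix $W=(w_{ij})$.

**A. 1.** *$W$ is symmetric, doubly stochastic, irreducible and aperiodic, and conforms to the graph.*

Thus $\lambda:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$. The case $\lambda=0$ is exact averaging on the complete graph.

### A. Algorithm

*Initialize*

(i) Choose $a(1)\in A$. Each player sets her utility estimate to $v_i(0)=0$ and her estimates of the empirical distributions to $\hat q^i_j(0)=0$.

*Iterate* $(t\ge1)$

(ii) Player $i$ computes, for each $j$,
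$$\hat q^i_j(t)=\sum_lw_{il}\,\hat q^l_j(t-1)+nw_{ij}\big(q_j(t)-q_j(t-1)\big).$$

(iii) For each $j\ne i$, she projects $\hat q^i_j(t)$ onto the simplex and draws an action from the result. All draws are independent given the past. With $X_i(t)$ the vector of her utilities against the sampled profile, she sets
$$v_i(t)=(1-\rho(t))v_i(t-1)+\rho(t)X_i(t).$$

(iv) She chooses $a_i(t+1)$ to maximize $\langle\cdot,v_i(t)\rangle$, breaking ties by any nonanticipating rule.

### B. Discussion

This is the algorithm of [1]. Unrolling step (ii) gives
$$\hat q^i_j(t)=n\sum_{s=1}^t(W^{t-s+1})_{ij}\big(q_j(s)-q_j(s-1)\big).\tag{1}$$
Let $\mathcal F_{t-1}$ be the history up to and including the choice of $a(t)$. By Lemma 1, the stacked samples satisfy
$$X(t)=\nabla\Phi(q(t))+\xi(t)+O(1/t),\tag{2}$$
where $\xi(t)$ is bounded and $\mathbb E[\xi(t)\mid\mathcal F_{t-1}]=0$.

## IV. Weight Setup

The weights are deterministic and satisfy the usual conditions of stochastic approximation.

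**A. 2.** *$0<\rho(t)\le1$, $\sum_t\rho(t)=\infty$ and $\sum_t\rho(t)^2<\infty$.*

Fix $t_0$ such that $\rho(t)\le1/2$ for $t\ge t_0$, and define
$$K(t)=\prod_{s=t_0}^t\frac1{1-\rho(s)},\qquad \omega(t)=\rho(t)K(t),\qquad M(t)=t^2\omega(t).$$
Then $\omega(t)=K(t)-K(t-1)$, and $S(t):=K(t)v(t)$ obeys
$$S(t)=S(t-1)+\omega(t)X(t).\tag{3}$$
Increasing $t_0$ only rescales these quantities. Put $\gamma_t=1-M(t-1)/M(t)$, with positive and negative parts $\gamma_t^\pm$. Steady growth of $M$ means the following.

**A. 3.** *$\sum_t\gamma_t^-<\infty$, and $\limsup_tM(\lfloor\beta t\rfloor)/M(t)<1$ for every $\beta\in(0,1)$.*

Since $K$ increases, **A.3** holds whenever $t^{2-\epsilon}\rho(t)$ is eventually nondecreasing for some $\epsilon>0$.

Call weights in $(0,1]$ *log-periodic* if $\rho(t)<1$ for $t\ge2$ and $\rho(t)=c(\log t)/t$ for large $t$. Here $c$ is periodic, right-continuous and piecewise Lipschitz, with finitely many pieces per period and $0<c_-\le c\le c_+$. Such weights satisfy **A.2**. The continuous counterparts of $K$ and $M$ are
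$$k(\tau)=\exp\int_0^\tau c(s)\,ds,\qquad m(\tau)=e^\tau c(\tau)k(\tau).$$
We write $k'=ck$, and call $m$ the *profile* of the weights.

## V. Convergence on a Single Time Scale

### A. Some Additional Definitions

Let $h(S)=\max_{a\in A}\langle a,S\rangle$. Step (iv) says that $\langle a(t),S(t-1)\rangle=h(S(t-1))$. Define
$$V(t)=\frac{h(S(t))-\langle q(t),S(t)\rangle}{t\,\omega(t)},\qquad D(t)=\frac{h(S(t))-h(S(t-1))}{\omega(t)}-\langle a(t),X(t)\rangle.$$
The quantity $V(t)\ge0$ is a rescaled estimate of the equilibrium gap. The quantity $D(t)$ accounts for switches of action, and $0\le D(t)\le C$.

### B. Main Result

**Theorem 1.** *For almost every potential the following holds. Under **A.1**–**A.3**, from every initial profile, $q(t)$ converges almost surely to a Nash equilibrium.*

*Proof.* Let $R(t)=M(t)V(t)=t\,h(S(t))-\langle tq(t),S(t)\rangle$. By the choice of $a(t)$,
$$R(t-1)=t\,h(S(t-1))-\langle tq(t),S(t-1)\rangle.$$
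Subtracting, using (3) and dividing by $M(t)$ gives
$$V(t)-V(t-1)+\gamma_tV(t-1)=\frac{\langle a(t)-q(t),X(t)\rangle+D(t)}t.\tag{4}$$
Since $q(t)-q(t-1)=(a(t)-q(t))/(t-1)$, (2) shows that the right side equals
$$\Phi(q(t))-\Phi(q(t-1))+\frac{\langle a(t)-q(t),\xi(t)\rangle}t+\frac{D(t)}t+O(t^{-2}).$$
Its partial sums are almost surely bounded. Indeed, the first difference telescopes, the noise terms form an $L^2$-bounded martingale, and $\sum_tD(t)/t<\infty$ by Lemma 2.

Take $t_0$ so large that $\sum_{t>t_0}\gamma_t^-\le1/2$. Summing (4) gives, for a finite random $B$,
$$V(T)+\sum_{t_0<t\le T}\gamma_t^+V(t-1)\le B+\tfrac12\max_{t_0\le t<T}V(t).$$
Hence $V$ is bounded, and
$$\sum_t|\gamma_t|V(t-1)<\infty.\tag{5}$$

We claim that $V(t)\to0$. Suppose $V(T)\ge2\eta>0$ for infinitely many $T$. By (4), $V(t)-V(t-1)\le C/t+\gamma_t^-V(t-1)$. So there is $\beta<1$ such that $V\ge\eta$ on $[\lfloor\beta T\rfloor,T]$ for all large such $T$. But
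$$\sum_{\lfloor\beta T\rfloor<t\le T}\gamma_t^+\ \ge\ 1-\prod_{\lfloor\beta T\rfloor<t\le T}(1-\gamma_t)=1-\frac{M(\lfloor\beta T\rfloor)}{M(T)},$$
which is bounded away from zero by **A.3**. This contradicts (5).

Next, every limit point of $q(t)$ is a restricted equilibrium. Otherwise there are a player $i$, actions $k,l$, a number $\eta>0$ and arbitrarily late windows $[T,(1+\eta)T]$ on which
$$q_{ik}(t)\ge\eta,\qquad q_{il}(t)\ge\eta,\qquad\partial_{ik}\Phi(q(t))-\partial_{il}\Phi(q(t))\ge\eta.$$
Let $H(t)=(S_{ik}(t)-S_{il}(t))/(t\omega(t))$. On these windows $|H|\le V/\eta$, and by (3),
$$\frac{X_{ik}(t)-X_{il}(t)}t=H(t)-\frac t{t-1}(1-\gamma_t)H(t-1).$$
Sum over a window. The right side tends to zero, by (5) and $V\to0$. By (2) and the convergence of $\sum_t\xi(t)/t$, the left side is at least $\eta\log(1+\eta)-o(1)$. This is a contradiction.

The limit set of $q(t)$ is connected, because the sequence is bounded and its increments vanish. For almost every $\phi$ this set is also countable, by Lemma 3. Hence $q(t)$ converges to a point $q^*$.

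Finally, $\sum_t\rho(t)\xi(t)$ converges almost surely and $K(t)\uparrow\infty$, by **A.2**. Kronecker's lemma, (2) and (3) give $v(t)\to\nabla\Phi(q^*)$. An action that is not a best response to $q^*$ is therefore played finitely often, and has probability zero under $q^*$. Thus $q^*\in NE$. □

### C. Discussion

By (4), $\Phi-V$ changes by $\gamma_tV(t-1)$ in each round, up to the terms of a convergent series. Growth of $M$ therefore damps oscillations, and a decrease of $M$ feeds them. The next section shows that a small recurring decrease can offset all of the damping.

## VI. Persistent Oscillation

### A. Some Additional Definitions

A *two-channel game* is the cognitive radio game of [1] with channels $0$ and $1$. Each player pays a cost determined by her channel and its number of users. It is a congestion game, and so has a potential.

We compare D-CESFP with a planar recursion. Given $f:[0,1]\to\mathbb R$ and $\epsilon>0$, call $(p(t),z(t))_{t\ge T}$ an *$\epsilon$-relay sequence* if, for $t>T$,
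$$p(t)=p(t-1)+\frac{b(t)-p(t-1)}t,\qquad z(t)=(1-\rho(t))z(t-1)+\rho(t)f(p(t)).\tag{6}$$
Here $b(t)=1$ if $z(t-1)>\epsilon$, $b(t)=0$ if $z(t-1)<-\epsilon$, and $b(t)\in[0,1]$ is arbitrary otherwise.

### B. Main Result

**Theorem 2.** *Let the weights be log-periodic, with a profile that is not nondecreasing. There is $\kappa>0$ such that, for every sufficiently large $n$, some open set of $n$-player potentials containing a two-channel game has the following property. Start all players on channel $0$, and assume **A.1**. For every potential in the set and every tie-breaking rule, the event*
$$\limsup_{t\to\infty}d(q(t),NE)\ge\kappa\sqrt n$$
*has probability at least $1-e^{-\kappa n}$ if $\lambda=0$, and positive probability whenever $1-\lambda\ge e^{-\sqrt n}$.*

*Proof.* Take $f,\delta,\theta,p_*,z_*,\epsilon$ and $\mathcal T$ from Lemma 5. These objects, and all constants below, depend only on the weights. Let $\Pi(s,t)=\prod_{s<u\le t}(1-\rho(u))$, with empty products equal to $1$. Then
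$$C^{-1}(s/t)^{c_+}\le\Pi(s,t)\le C(s/t)^{c_-},\qquad1\le s\le t.\tag{7}$$

*The game.* Let $T_1=\lceil e^{3\sqrt n}\rceil$, and let $T$ be the first element of $\mathcal T$ above $T_1^2$. Define $Q>0$ by
$$(\rho(1)Q+\theta)\,\Pi(1,T)=z_*+\theta.$$
By (7), $Q=e^{O(\sqrt n)}$ and $\Pi(T_1,T)\to0$ as $n\to\infty$. Channel $0$ has utility zero. Channel $1$, shared with $\ell$ other players, has utility $f(\ell/n)$ if $\ell\ge1$, and $Q$ if $\ell=0$. The open set consists of all potentials at distance less than $\epsilon/8$ from a potential of this game, in the maximum norm.

Let $b(t)$ be the fraction of players on channel $1$, and $p(t)$ its running average. Define $z(t)$ by the second equation of (6), with $z(1)=\rho(1)Q$. Let $z_i=v_{i1}-v_{i0}$, and let $\ell_i(t)$ be the number of users of channel $1$ in the sample of player $i$.

If $t\le T$ and $b(2)=\dots=b(t)=1$, then, since $f=-\theta$ on $[1/2,1]$,
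$$p(t)=1-\frac1t,\qquad z(t)=\frac{z_*+\theta}{\Pi(t,T)}-\theta\ge\frac{z_*}{\Pi(t,T)}.\tag{8}$$

*Early rounds.* Let $E$ be the event that, for all $i$, $\ell_i(1)=0$ and $\ell_i(t)\ge1$ for $2\le t\le T_1$. As long as these requirements have been met, $|z_i(t)-z(t)|\le C$. By (8) and induction, for large $n$ every player then chooses channel $1$ in the next round. If $\lambda=0$, the estimates $\hat q^i$ are exact, so
$$\mathbb P(E)\ge1-n\sum_{t\ge2}t^{1-n}.$$

For general $W$ we show that $\mathbb P(E)>0$. The projection of $\hat q^i_j(t)=(x_0,x_1)$ gives channel $0$ positive probability if $x_1-x_0<1$, and channel $1$ positive probability if $x_1-x_0>-1$. At $t=1$ we have $x_1-x_0\le0$, so $\ell_i(1)=0$ is possible. For $t\ge2$, along the play just described, (1) gives
$$x_1-x_0\ge n(W^{t-1}-W^t)_{ij}.$$
If $\ell_i(t)\ge1$ were impossible, we would have $(W^t)_{ij}\ge1/n+(W^{t-1})_{ij}$ for every $j\ne i$. Then every entry in row $i$ of $W^t$ would be at most $2/n$, and $(W^{t-1})_{ii}\ge1-1/n$. It would follow that
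$$(1-1/n)^2\le(W^{2t-2})_{ii}=\sum_j(W^t)_{ij}(W^{t-2})_{ji}\le2/n,$$
which is false for $n\ge4$. Thus $\mathbb P(E)>0$.

*Later rounds.* Condition on $E$. For $s>T_1$, given $\mathcal F_{s-1}$, the count $\ell_i(s)$ is a sum of independent Bernoulli variables. By Lemma 1 and the bound on $\lambda$, its mean is $np(s)+o(n)$, uniformly in $s$, $i$ and $W$. Since $f$ is Lipschitz, $f(\ell_i(s)/n)$ has conditional mean $f(p(s))+o(1)$. By bounded differences, it is conditionally sub-Gaussian about its mean with variance parameter $C/n$.

The coefficients $\pi_{t,s}=\rho(s)\Pi(s,t)$, $s\le t$, sum to at most $1$. By (7), each is at most $Ct^{-\nu}$, where $\nu=\min(c_-,1)$. Azuma's inequality therefore gives
$$\Big|\sum_{T_1<s\le t}\pi_{t,s}\big(f(\ell_i(s)/n)-f(p(s))\big)\Big|\le\epsilon/4,\tag{9}$$
except with probability at most $2\exp(-nt^\nu/C)$.

To control the exceptional utility $Q$, let $I_i(s)$ be the indicator that $\ell_i(s)=0$ and $p(s)\ge p_*$. Its conditional mean is at most $e^{-np_*/2}$. We need
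$$|Q-f(0)|\sum_{T_1<s\le t}\pi_{t,s}I_i(s)\le\epsilon/4.\tag{10}$$
Let $T_2=e^{np_*/4}$. Except with probability at most $ne^{-np_*/4}$, all the indicators with $T_1<s\le T_2$ vanish. For $t>T_2$ we have $|Q-f(0)|^2\le t^{\nu/2}$, and also $Qe^{-np_*/2}=o(1)$. By Azuma's inequality, (10) then fails with probability at most $\exp(-t^{\nu/2}/C)$.

By a union bound, (9) and (10) hold for all $i$ and $t$ with conditional probability at least $1-e^{-n/C}$. Assume that they do. As long as $p(s)\ge p_*$ for $T_1<s\le t$,
$$|z_i(t)-z(t)|\le\frac{3\epsilon}4+C\,\Pi(T_1,t)\le\frac{\epsilon}{\Pi(t,T)}.\tag{11}$$
The first term accounts for (9), (10) and the perturbation of the potential. The second accounts for the early rounds.

Since $\epsilon<z_*$, (8) and (11) keep all players on channel $1$ through round $T$. Hence $(p(T),z(T))=(1-1/T,z_*)$. For $t\ge T$, the right side of (11) is $\epsilon$, so $b(t+1)$ obeys the relay rule. Every finite relay sequence extends to an infinite one, so Lemma 5 gives $p(t+1)\ge p_*$, and the induction continues. By the same lemma,
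$$p(t)\in[\delta e^{-3/4},\delta e^{-1/4}]\quad\text{for infinitely many }t.\tag{12}$$

*Distance from equilibrium.* For $q\in\Delta^n$, put $\bar q=\frac1n\sum_iq_{i1}$. If $\bar q\in[\delta/e,\delta]$, the expected advantage of channel $1$ for each player is at most
$$f(\bar q)+\epsilon/4+o(1)=-1+\epsilon/4+o(1)<0.$$
The contribution of $Q$ is again exponentially small. Some player uses channel $1$ with positive probability, so $q\notin NE$. Now $p(t)=\overline{q(t)}$ and $|\bar q-\bar q'|\le\|q-q'\|/\sqrt n$. The theorem follows from (12). □

### C. Discussion

Say that the weights *learn generically* if, for all finite player and action sets and every $W$ satisfying **A.1**, almost every potential has $d(q(t),NE)\to0$ almost surely from every initial profile.

**Corollary 1.** *Log-periodic weights learn generically if $m$ is strictly increasing, and do not if $m$ fails to be nondecreasing. When $c$ is real analytic, they learn generically if and only if*
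$$c'(\tau)\ge-c(\tau)\big(1+c(\tau)\big)\quad\text{for all }\tau.$$

*Proof.* The negative statement is Theorem 2. For the positive one, note that for large $t$,
$$\log\frac{M(t)}{M(t-1)}-\log\frac{m(\log t)}{m(\log(t-1))}=-\log(1-\rho(t))-\int_{\log(t-1)}^{\log t}c.$$
This is $O(t^{-2})$, except in boundedly many rounds per period, where it is $O(1/t)$. It is therefore absolutely summable. If $m$ is strictly increasing, this gives $\sum_t\gamma_t^-<\infty$.

For the second part of **A.3**, fix $\beta$ and take a periodic grid so fine that every interval of length $\log(1/\beta)$ contains a cell. Across each cell, $m$ grows by one of finitely many factors, all greater than $1$. Thus **A.3** holds and Theorem 1 applies.

If $c$ is analytic, then $m$ is analytic and nonconstant, so it is strictly increasing as soon as it is nondecreasing. Finally, $m'/m=1+c+c'/c$. □

## VII. Intermediate Results

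**Lemma 1.** *Under **A.1**, each coordinate of $\hat q^i_j(t)-q_j(t)$ has modulus at most $n\lambda/((1-\lambda)^2t)$.*

*Proof.* We have $|n(W^u)_{ij}-1|\le n\lambda^u$. Each coordinate of $q_j(s)-q_j(s-1)$ has modulus at most $1/s\le(t-s+1)/t$. By (1), the error is at most $\frac nt\sum_{u\ge1}u\lambda^u$. □

**Lemma 2.** *Under **A.1**–**A.3**, $\sum_tD(t)/t<\infty$ almost surely.*

*Proof.* The negative increments of $\log M$ are summable by **A.3**. By **A.2** and Cauchy–Schwarz,
$$\log M(2T)\le2\log(2T)+2\sum_{t\le2T}\rho(t)=O(\sqrt T).$$
So $\log\omega$ has total variation $O(\sqrt T)$ on $(T,2T]$. Cut this range into $O(\sqrt T)$ deterministic blocks of length $O(\sqrt T)$, on each of which $\omega$ varies by a factor of at most $e$. We show that each block has $\mathbb E\sum D(t)\le CT^{1/4}$. This gives $\mathbb E\sum_{T<t\le2T}D(t)/t\le CT^{-1/4}$, which is summable over dyadic $T$.

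Fix a block $(t_1,t_2]$, and let $\bar\omega$ be the maximum of $\omega$ on it. Put
$$\mu=\nabla\Phi(q(t_1)),\qquad\bar S(t)=S(t_1)+\mu\sum_{t_1<s\le t}\omega(s),\qquad Z=\max_{t_1\le t\le t_2}\|S(t)-\bar S(t)\|.$$
On the block, $X(t)=\mu+\xi(t)+O(T^{-1/2})$. Doob's inequality gives $\mathbb EZ\le C\bar\omega T^{1/4}$.

Let $\bar a(t)\in A$ maximize $\langle\cdot,\bar S(t)\rangle$. Then $h(\bar S(t))-h(\bar S(t-1))\le\omega(t)\langle\bar a(t),\mu\rangle$. Telescoping the definition of $D$ yields
$$\sum\omega(t)D(t)\le CZ+\sum\omega(t)\langle\bar a(t)-a(t),\mu\rangle-\sum\omega(t)\langle a(t),X(t)-\mu\rangle.$$
The last sum has expectation $O(\bar\omega)$, because $a(t)$ is $\mathcal F_{t-1}$-measurable.

For the middle sum, fix one of the finitely many vectors $g\in A-A$ with $\langle g,\mu\rangle>0$. In a round with $\bar a(t)-a(t)=g$, optimality of the two actions gives
$$\langle g,\bar S(t)\rangle\ge0,\qquad\langle g,\bar S(t-1)\rangle\le CZ.$$
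The sequence $\langle g,\bar S(t)\rangle$ increases, with increments $\omega(t)\langle g,\mu\rangle\le C\bar\omega$. Its total increase from the first such round through the last is thus at most $C(Z+\bar\omega)$. Summing over $g$, taking expectations and dividing by $\bar\omega/e$ completes the proof. □

The next fact is standard. See [14] for stronger genericity results on equilibria of potential games.

**Lemma 3.** *Almost every potential has at most countably many restricted equilibria.*

*Proof.* Restricted equilibria are the critical points of $\Phi$ on the relative interiors of the faces of $\Delta^n$. Adding $\sum_i\vartheta_i(y_i)$ to $\phi(y)$ adds $\langle\vartheta,q\rangle$ to $\Phi(q)$ on $\Delta^n$. By Sard's theorem, for each $\phi$ and almost every $\vartheta$, all these critical points are nondegenerate. The set of potentials with a degenerate critical point is $\sigma$-compact, and hence null by Fubini's theorem. Nondegenerate critical points are isolated within their faces, so there are countably many. □

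The next lemma builds the channel utility. It is the only place where the decrease of $m$ is used.

**Lemma 4.** *Under the hypotheses of Theorem 2, there is a point $\alpha$, not a breakpoint of $c$, with the following property. For every sufficiently large multiple $\Lambda$ of the period, there is a smooth $F:\mathbb R\to\mathbb R$ such that:*

*(a) $F=-1$ on $(-\infty,\alpha+1]$ and $F=1$ on $[\alpha+\Lambda-1,\infty)$;*

*(b) both $\int_\alpha^xk'F$ and $\int_\alpha^xe^{-s}F(s)\,ds$ are negative for $\alpha<x<\alpha+\Lambda$, and zero at $x=\alpha+\Lambda$;*

*(c) $\int_\alpha^{\alpha+\Lambda}k'F'=0$.*

*Proof.* Choose continuity points $s_1<s_2$ with $m(s_1)>m(s_2)$. Let $\varphi$ be a smooth, even probability density, nonincreasing on $[0,\infty)$, whose support has radius less than $(s_2-s_1)/2$. Take it so narrow that $\tilde m=m*\varphi$ satisfies $\tilde m(s_1)>\tilde m(s_2)$.

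The smooth function $\tilde m$ tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$. By Sard's theorem it has a regular value $u\in(\tilde m(s_2),\tilde m(s_1))$. So $u$ is attained at points $x_1<s_1<x_2<s_2<x_3$ with
$$\tilde m'(x_1)>0,\qquad\tilde m'(x_2)<0,\qquad\tilde m'(x_3)>0.$$
Choose $u'\ne u$ in the same interval, attained at points $x_1'<s_1$ and $x_3'>s_2$.

Let $B_x(s)=e^s\varphi(s-x)$. Choose $\alpha$ and $\Lambda$ so that the bumps at these five points are supported in $(\alpha+1,\alpha+\Lambda-1)$. Integrating over $[\alpha,\alpha+\Lambda]$, define
$$L_0(F)=\int e^{-s}F,\qquad L_1(F)=\int k'F,\qquad L_2(F)=\int k'F'.$$
For each of the five bumps,
$$L_0(B_x)=1,\qquad L_1(B_x)=\tilde m(x),\qquad L_2(B_x)=\tilde m(x)-\tilde m'(x).$$

Start with a smooth function that satisfies (a) and has the sign of $s-(s_1+s_2)/2$. Adding nonnegative multiples of $-B_{x_1},-B_{x_1'},B_{x_3},B_{x_3'}$ preserves this sign pattern. Nonnegative combinations of $\pm(1,u)$ and $\pm(1,u')$ fill $\mathbb R^2$, so we can arrange $L_0=L_1=0$. The single sign change then gives (b).

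Each of $B_{x_2}-B_{x_1}$ and $B_{x_3}-B_{x_2}$ is first nonpositive and then nonnegative, and has $L_0=L_1=0$. Adding a nonnegative multiple of either therefore preserves (a) and (b). Their values of $L_2$ are $\tilde m'(x_1)-\tilde m'(x_2)>0$ and $\tilde m'(x_2)-\tilde m'(x_3)<0$, so one such addition achieves (c). □

In the last lemma, (b) produces an oscillation and (c) makes it withstand errors.

**Lemma 5.** *Under the hypotheses of Theorem 2, there are a Lipschitz function $f$, constants $\delta,\theta,p_*\in(0,1/2)$ and $0<\epsilon<\min(z_*,1)$, and an infinite set $\mathcal T$ of rounds with bounded consecutive ratios, such that:*

*(a) $f=-\theta$ on $[1/2,1]$ and $f=-1$ on $[\delta/e,\delta]$;*

*(b) every $\epsilon$-relay sequence that starts at $(1-1/T,z_*)$ in a round $T\in\mathcal T$ has $p(t)\ge p_*$ for all $t\ge T$ and satisfies (12).*

*Proof.* Apply Lemma 4 with $\Lambda$ so large that $e^\Lambda\ge12$ and $k(\Lambda)\ge4c_+/c_-$. Move the origin of $\tau$ to $\alpha$, and renormalize so that $k(0)=1$. Lemma 4 now holds on $[0,\Lambda]$, and $\rho(t)=c(\log t-\alpha)/t$ for large $t$. Note that $k(\Lambda+\tau)=k(\Lambda)k(\tau)$.

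We choose small constants $r\le1/8$, $\delta\le1/6$ and $\theta$, in that order. Let $F_\theta$ equal $F$ on $[-2r/3,\infty)$, equal $-\theta$ on $(-\infty,-2r/3-\theta]$, and be linear in between. Call $x=\log(\delta/p)$ the *position*, and set $f(p)=F_\theta(x)$, with $f(0)=1$. Then $f$ is Lipschitz and (a) holds.

Consider absolutely continuous solutions of
$$\dot p=b-p,\qquad\dot z=c(\tau)\big(f(p)-z\big),\tag{13}$$
where $b=1$ if $z>0$, $b=0$ if $z<0$, and $b\in[0,1]$ if $z=0$. The second equation is $\frac d{d\tau}(kz)=k'f(p)$. Define
$$\Sigma_r=\Big\{\Big(\delta e^{-(1/2+\chi-\sigma)},\ \frac{k(\sigma)}{k(1/2)}-1\Big):|\sigma|\le r,\ |\chi|\le r\Big\}.$$
With the unmodified $F$, these are the states at time $1/2$ of solutions whose $z$ turns negative at time $\sigma$ and position $\chi$. The compact set $\Sigma_{r/2}$ lies in the interior of $\Sigma_r$. We first show that every solution in $\Sigma_r$ at time $1/2$ is in $\Sigma_{r/2}$ at time $\Lambda+1/2$.

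*Slow phase.* Put $\eta=\chi-\sigma$. While $z<0$, the position is $\tau+\eta$, and
$$k(\tau)z(\tau)=\int_\sigma^\tau k'(s)F(s+\eta)\,ds.$$
For small $r$, Lemma 4(b) makes this negative on $[1/2,\Lambda-1/2]$. After that it equals the increasing function
$$\psi(\eta)+k(\sigma)-1+k(\tau)-k(\Lambda),\qquad\text{where }\psi(\eta)=\int_0^\Lambda k'(s)F(s+\eta)\,ds.$$
By Lemma 4(b) and (c), $\psi(0)=\psi'(0)=0$. So $z$ reaches zero at a time $\Lambda+\sigma'$ with
$$k(\Lambda)\big(k(\sigma')-1\big)=1-k(\sigma)+O(r^2).$$
It follows that $|\sigma'|\le r/4+O(r^2)\le r/3$. The position is then $\Lambda+\zeta$, with $|\zeta|\le3r$. There $f=1$, so $z$ becomes positive whatever the value of $b$.

*Fast phase.* While $z>0$, the position decreases and $d\tau=-\frac p{1-p}\,dx$. Reaching any position $x\ge-r/2$ takes time $O(\delta)$. Since $c$ is Lipschitz near $\Lambda$,
$$kz=\delta\,k'(\Lambda+\sigma')\int_x^{\Lambda+\zeta}\big(1+O(\delta)\big)e^{-s}F(s)\,ds.$$
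The integrand is positive for $s\ge\Lambda-1$. Without the $O(\delta)$ term, Lemma 4(b) shows that the integral equals
$$e^{-\Lambda}(1-e^{-\zeta})+\Big(-\int_0^xe^{-s}F(s)\,ds\Big).$$
The first term has modulus at most $r/4+O(r^2)$. For small $r$, the second is at least $r/2-O(r^2)$ on $[r/2,\Lambda-1]$, and at most $-r/2$ at $x=-r/2$.

Thus, for small $\delta$, $z$ returns to zero at a position in $(-r/2,r/2)$ and at a time within $r/2$ of $\Lambda$. There $f=-1$, so $z$ turns negative. By periodicity, the state at time $\Lambda+1/2$ lies in $\Sigma_{r/2}$. Throughout both phases the position stays in $[-r/2,\Lambda+3r]$, where $F_\theta=F$.

*Entry.* Put $\tau_*=\log\delta-1$ and $z_*=\theta\,\big(k(\log\delta)/k(\tau_*)-1\big)>0$. A solution that starts from $(1,z_*)$ at time $\tau_*$ keeps $p=1$ until $z$ turns negative, at time $\log\delta$. From then until time $1/2$ its position is $\tau$, and
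$$k(1/2)\,z(1/2)=k(-2r/3)-k(1/2)+O(\theta).$$
For small $\theta$ this state is in the interior of $\Sigma_r$, near the point with $\sigma=\chi=-2r/3$.

*Passage to discrete time.* Let $t_j(\tau)=\lceil e^{\alpha+j\Lambda+\tau}\rceil$. Consider $\epsilon$-relay sequences with bounded initial states, with $j\to\infty$ and $\epsilon\to0$. Their increments are $O(1/t)$. By Arzelà–Ascoli, the functions $\tau\mapsto(p,z)(t_j(\tau))$ therefore have uniformly convergent subsequences on each compact interval where they are defined.

Every limit solves (13). For the second equation this is convergence of Riemann sums. For the first, $tp(t)$ has increments $b(t)\in[0,1]$. These eventually equal $1$ on compact sets where the limit $z$ is positive, and $0$ on those where it is negative.

Set $p_*=\delta e^{-\Lambda-1}$. The solutions analyzed above end in the interior of $\Sigma_r$ and keep $p>p_*$. By compactness, there are $\epsilon\in(0,\min(z_*,1))$ and $j_0$ such that, for $j\ge j_0$, every $\epsilon$-relay sequence has two properties:

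- If it is at $(1-1/T,z_*)$ in round $T=t_j(\tau_*)$, it is in $\Sigma_r$ in round $t_j(1/2)$.
- If it is in $\Sigma_r$ in round $t_j(1/2)$, it is in $\Sigma_r$ in round $t_{j+1}(1/2)$.

In both cases $p\ge p_*$ in the intervening rounds. Positions in $\Sigma_r$ lie in $[1/4,3/4]$, so (b) holds with $\mathcal T=\{t_j(\tau_*):j\ge j_0\}$. □

## VIII. Examples

Each formula below is meant for large $t$, with the earlier weights taken in $(0,1)$.

*Regular weights.* For every $c_0>0$, the weights $c_0/t$ satisfy **A.2** and **A.3**. So do the weights $1/(t\log t)$, for which utility estimates move more slowly than empirical distributions. All of these learn generically.

*Staircase weights.* For $c_0>0$ and $\beta>1$, let $\rho(t)=c_0\beta^{-\lfloor\log_\beta t\rfloor}$. These weights are nonincreasing and lie between $c_0/t$ and $\beta c_0/t$. Their profile drops by the factor $\beta$ once per period, so they do not learn generically. Hence the growth condition of [1] cannot be replaced by $t\rho(t)\ge c_0$ for any constant $c_0$. This remains true for monotone weights, for generic games, and with $t\rho(t)$ confined to an arbitrarily short interval.

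*An exact threshold.* For $\nu>0$, let
$$\rho(t)=\frac1{t\,\big(2+\sin(\nu\log t)\big)}.$$
Then $m'/m=(3+\sin\nu\tau-\nu\cos\nu\tau)/(2+\sin\nu\tau)$. By Corollary 1, these weights learn generically if and only if $\nu\le\sqrt8$.

## IX. Conclusions

With steadily growing $t^2\omega(t)$, D-CESFP needs no separation of time scales in almost every potential game. For weights of order $1/t$, however, size alone does not determine convergence. A log-periodic schedule whose profile decreases anywhere sustains oscillations in an open set of games. For analytic log-periodic schedules, this gives an exact criterion.

The remaining log-periodic case, a nondecreasing profile that is constant on an interval, is not settled here. The counterexample uses many players, and its channel costs are not monotone in the load. We do not know the fewest players needed, or whether increasing costs admit the same behavior.
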